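# Noise as a Shorter Horizon in Markov Decision Processes: A One-Step Proof for Reversible Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition noise in a Markov Decision Process (MDP) can act like a reduction of the discount factor. Chen et al. (2026) proved this for reversible, slowly-changing noise: a policy planned in the clean MDP with a smaller discount, and then modified to undo each noisy transition, is near-optimal in the noisy MDP. In this paper, we give a short proof of their theorem with the same hypotheses and constants. We average one Bellman equation with one Bellman inequality, and we obtain both constants from the inequality of arithmetic and geometric means. The proof also shows that the policy needs no modification, since the stationary short-horizon policy already satisfies the bound.

## 1. Introduction

The discount factor controls how much a planner cares about distant rewards. Noise makes those rewards harder to reach, so one expects planning under noise to resemble planning with a smaller discount. Chen et al. (2026) made this precise for three kinds of noise. For sticky and reset noise, the correspondence is exact and follows from linear algebra. Their main technical result, Theorem 6.1 of their paper, treats noise that one action can undo and that changes the reward by a bounded amount. That theorem is our subject.

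The original proof follows whole trajectories. It builds a policy that retraces its steps after noise, and it studies the resulting excursions as a random walk. A separate analytic argument then brings the error terms to their final form.

We replace both parts (Table 1). An optimal value function already accounts for the option of stepping back, so a single transition is enough to analyze. A clean step multiplies the gap between normalized value and current reward by $1/\gamma'$. A noisy step, at worst and up to a reward error, multiplies it by $\gamma'$. The reduced discount $\gamma'$ is the number for which these factors average to $1/\gamma$. Comparing that average with the geometric mean gives the constants.

*Table 1.* **The two proofs of the near-optimality theorem.**

| Step | Chen et al. (2026) | This paper |
|---|---|---|
| Policy | Backtracking policy with memory | The short-horizon optimal policy, unchanged |
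| Noisy versus clean value | Coupling, biased random walk, Catalan generating function, extremal MDP on $\mathbb Z$ | One Bellman step |
| Comparing two discounts | Sign change of geometric weights | The same |
| Constants | L'Hôpital's rule, power series, log-convexity, monotonicity in $\gamma$ | AM–GM and the maximum of $x^q-x$ |

Section 4 recalls the exact equivalences. Section 5 states the theorem, and Appendix A.2 contains its complete proof. Section 6, which that proof does not use, treats the refinements in the appendix of Chen et al.

## 2. Related Work

**Discount factor and noise.** The noise model, the formula for $\gamma'$ and the bound are due to Chen et al. (2026), and theirs is the only earlier proof we know. We also keep their division of the problem into a noise comparison and a discount comparison. Our Lemma 5.3 is the first part of the argument for their Lemma A.2, which we prove again in full. Our contributions are Lemma 5.2 and the proof of Lemma 5.4. The reset equivalence appears earlier in Rathnam et al. (2023, Theorem 1), and the sticky equivalence is a discounted form of the transformation of Schweitzer (1971).

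**Planning with a smaller discount.** Petrik & Scherrer (2008) and Jiang et al. (2015) weigh the loss from a smaller discount against approximation and estimation error. Feinberg & He (2026) bound the variation of values with the discount in a fixed MDP. Belomestny (2026) asks a different question about noise, namely how it changes the number of simulator calls needed for planning.

**Classical tools.** Bounding a value function by a solution of a Bellman inequality is standard (Puterman, 1994, Section 6.2). Equation (2) below is the familiar first-step equation for the generating function of a random walk's first-passage time (Feller, 1968, Chapter XI). This explains why both proofs involve the same $\gamma'$, although we use (2) only as algebra.

## 3. Preliminaries and Notation

Let $M=(S,A,P,R)$ have finitely many states, a discrete set of actions, and rewards $R:S\to[0,1]$. A stationary policy $\pi$ has transition matrix $P^\pi$ and, for a discount $\gamma\in(0,1)$, value

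$$V_\gamma^\pi=R+\gamma P^\pi V_\gamma^\pi=(I-\gamma P^\pi)^{-1}R=\sum_{t\ge0}\gamma^t(P^\pi)^tR .$$

We write $\pi^*_\gamma$ for an optimal stationary policy and $V^*_\gamma$ for its value. As in the original theorem, optimal policies are taken to exist, which is automatic for finite $A$. The subscript "noisy" marks the corresponding objects in the noisy MDP. Vector inequalities are componentwise, and a scalar added to a vector is added to each entry.

The only fact about optimality that our main proof uses is the Bellman inequality:

$$V^*_\gamma(s)\ \ge\ R(s)+\gamma\sum_{s'}P(s'|s,a)\,V^*_\gamma(s')\qquad\text{for all }s,a. \tag{1}$$

## 4. Sticky and Reset Noise

Sticky noise replaces $P^\pi$ by $\beta P^\pi+(1-\beta)I$. Reset noise replaces it by $\alpha P^\pi+(1-\alpha)\mathbf 1\mu^\top$ for a fixed distribution $\mu$. Here $\alpha,\beta\in[0,1]$. We include the following known result for completeness.

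**Proposition 4.1** (Chen et al., Theorems 4.1 and 5.1). *At discount $\gamma$, each of these noisy MDPs has the same optimal policies as $M$ at discount $\gamma'$, where $\gamma'=\frac{\beta\gamma}{1-\gamma(1-\beta)}$ for sticky noise and $\gamma'=\alpha\gamma$ for reset noise.*

The proof (Appendix A.1) substitutes a rescaled or shifted copy of $V^*_{\gamma'}$ into the noisy Bellman equation. We now treat reversible noise in the same way, with an inequality in place of the equation.

## 5. Slowly-Changing Reversible MDPs

Fix $\epsilon\in(0,\frac12)$ and a transition function $P'$. The noisy MDP $M_\epsilon$ has transitions

$$P_{\rm noisy}=(1-\epsilon)P+\epsilon P'.$$

Call $(s,s')$ a *noise pair* if $P'(s'|s,a)>0$ for some action $a$. Then $M_\epsilon$ is

- *reversible* if every noise pair has an action $a'$ with $P(s|s',a')=1$;
- *$(C_{\min},C_{\max})$-slowly-changing*, for $C_{\min},C_{\max}\ge0$, if every noise pair satisfies $-C_{\min}\le R(s')-R(s)\le C_{\max}$.

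**Theorem 5.1** (Reversible Noise). *Suppose that $M_\epsilon$ is reversible and $(C_{\min},C_{\max})$-slowly-changing, and let*

$$\gamma'=\frac{2\gamma(1-\epsilon)}{1+\sqrt{1-4\gamma^2\epsilon(1-\epsilon)}} .$$

*Then $0<\gamma'<\gamma$. If $V^*_{\gamma,\rm noisy}\le V^*_\gamma$, the policy $\pi'=\pi^*_{\gamma'}$ satisfies*

$$
\begin{aligned}
V^{\pi'}_{\gamma,\rm noisy}
&\ \ge\ \frac{1-\gamma'}{1-\gamma}V^*_{\gamma'}-\frac{C_{\min}\epsilon\gamma}{1-2\epsilon}\cdot\frac1{1-\gamma}\\
&\ \ge\ V^*_{\gamma,\rm noisy}-\left(\frac{C_{\min}\epsilon\gamma}{1-2\epsilon}+2\epsilon(1-2\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}\right)\frac1{1-\gamma}.
\end{aligned}
$$

Theorem 6.1 of Chen et al. asserts these inequalities for some policy $\pi'$ that is built from $\pi^*_{\gamma'}$ and may depend on the history. Theorem 5.1 therefore contains it. The policy here needs no memory, no knowledge of $P'$, and no signal that noise has occurred.

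### 5.1. Proof Outline for Theorem 5.1

The number $\gamma'$ is the smaller root of $\gamma\epsilon x^2-x+\gamma(1-\epsilon)$. This polynomial is positive at $0$ and negative at $\gamma$. Hence $0<\gamma'<\gamma$, and

$$\frac1\gamma=(1-\epsilon)\cdot\frac1{\gamma'}+\epsilon\cdot\gamma'. \tag{2}$$

We use nothing else about $\gamma'$. Define

$$b=\epsilon\gamma\,\frac{1-\gamma'}{1-\gamma},\qquad d=\max_{t\in\mathbb N}\big(\gamma^t-(\gamma')^t\big).$$

The theorem combines three lemmas, each stated in its setting. The first averages a clean step and a noisy step using (2).

**Lemma 5.2.** *The policy $\pi=\pi^*_{\gamma'}$ satisfies $(1-\gamma)V^{\pi}_{\gamma,\rm noisy}\ge(1-\gamma')V^*_{\gamma'}-bC_{\min}$.*

The second compares two geometric weightings of the same rewards.

**Lemma 5.3.** *Every stationary policy $\pi$ satisfies $(1-\gamma')V^\pi_{\gamma'}\ge(1-\gamma)V^\pi_\gamma-d$.*

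The third follows from applying AM–GM to (2).

**Lemma 5.4.** *We have $b\le\frac{\epsilon\gamma}{1-2\epsilon}$ and $d\le2\epsilon(1-2\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}$.*

## 6. Refinements and Limits

### 6.1. The Sharper Constants

Theorem A.4 of Chen et al. gives intermediate bounds in which $b$ and $d$ are replaced by

$$\tilde b=\frac{\gamma'}{1-\gamma'}-\frac{(1-2\epsilon)\gamma}{1-\gamma},\qquad \tilde d=\frac{(\gamma-\gamma')\gamma^{t^*}}{1-\gamma'} .$$

Here $t^*$ is the largest integer $t$ with $(\gamma/\gamma')^t<\frac{1-\gamma'}{1-\gamma}$. Appendix A.3 checks that $b=\tilde b$ and $d\le\tilde d$. Our lemmas thus give every lower bound on $V^{\pi'}_{\gamma,\rm noisy}$ in that theorem.

Working with $d$ also closes a small gap. The original proof passes through the claim $\tilde d\le2\epsilon(1-2\epsilon)^{(1-2\epsilon)/(2\epsilon)}$ (their Lemma A.3), whose derivation treats the integer $t^*$ as a smooth function of $\gamma$. The claim fails for $\gamma=\frac12$ and small $\epsilon$ (Appendix A.3). By Lemma 5.4 it holds with $d$ in place of $\tilde d$, so their Theorem 6.1 stands as stated.

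### 6.2. When Backtracking Is Needed

The comparison in Lemma 5.2 does not extend to arbitrary stationary policies. Take states $x,y,z$ with rewards $1,1,0$, and let each action choose the next state. Let noise send $x$ to $y$ and fix $y$ and $z$. This model is reversible with $C_{\min}=0$. Consider the policy that stays at $x$ and moves to $z$ from the other states. Its normalized value at $x$ is $1$ without noise and less than $1$ with noise.

For a general policy, Chen et al. bound the value of its backtracking version from both sides (their Lemmas 6.2 and A.1). Our one-step calculation proves this too (Appendix A.3). In particular, Theorem 5.1 also holds for their choice of $\pi'$.

## 7. Conclusion

Near-optimality under reversible, slowly-changing noise follows from two readings of identity (2). As an average over clean and noisy steps, it gives a Bellman inequality for the noisy MDP. As an arithmetic mean, it gives $\gamma\le(\gamma')^{1-2\epsilon}$, which controls both error terms. A planner obtains the guarantee by lowering the discount and running the resulting policy unchanged.

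## A. Proofs

For legibility, we write $\lambda=\gamma'$ throughout.

### A.1. Sticky and Reset Noise

*Proof of Proposition 4.1.* For sticky and reset noise respectively, put

$$W=\frac{V^*_\lambda}{1-\gamma(1-\beta)},\qquad W=V^*_\lambda+\frac{\gamma(1-\alpha)}{1-\gamma}\,\mu^\top V^*_\lambda .$$

In both cases, substitution shows that for every $\pi$,

$$R+\gamma P^\pi_{\rm noisy}W-W=R+\lambda P^\pi V^*_\lambda-V^*_\lambda .$$

So $W$ solves the noisy Bellman optimality equation, and the same policies attain the maximum in the two equations. $\square$

### A.2. Slowly-Changing Reversible Noise

*Proof of Lemma 5.2.* Let $\pi=\pi^*_\lambda$ and $U=(1-\lambda)V^*_\lambda$. The Bellman equation $U=(1-\lambda)R+\lambda P^\pi U$ says that

$$P^\pi U-R=\frac1\lambda\,(U-R). \tag{3}$$

Let $(s,s')$ be a noise pair. Applying (1) at $s'$, with discount $\lambda$ and the action that returns to $s$, gives

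$$U(s')\ \ge\ (1-\lambda)R(s')+\lambda U(s). \tag{4}$$

Insert $R(s')\ge R(s)-C_{\min}$ and average over $s'\sim P'(\cdot|s,\pi(s))$ to get

$$(P')^\pi U-R\ \ge\ \lambda\,(U-R)-(1-\lambda)C_{\min}. \tag{5}$$

Add $1-\epsilon$ times (3) to $\epsilon$ times (5). By (2),

$$P^\pi_{\rm noisy}U-R\ \ge\ \frac1\gamma\,(U-R)-\epsilon(1-\lambda)C_{\min},$$

which rearranges to

$$(I-\gamma P^\pi_{\rm noisy})\,U\ \le\ (1-\gamma)(R+bC_{\min}).$$

The matrix $(I-\gamma P^\pi_{\rm noisy})^{-1}=\sum_{t\ge0}(\gamma P^\pi_{\rm noisy})^t$ is nonnegative, and its rows sum to $\frac1{1-\gamma}$. Applying it gives $U\le(1-\gamma)V^\pi_{\gamma,\rm noisy}+bC_{\min}$. $\square$

*Proof of Lemma 5.3.* Let $w_t=(1-\gamma)\gamma^t-(1-\lambda)\lambda^t$. Since $(\gamma/\lambda)^t$ increases to infinity, there is an integer $m$ such that $w_t\ge0$ exactly when $t\ge m$. As $0\le(P^\pi)^tR\le1$,

$$(1-\gamma)V^\pi_\gamma-(1-\lambda)V^\pi_\lambda=\sum_{t\ge0}w_t(P^\pi)^tR\ \le\ \sum_{t\ge m}w_t=\gamma^m-\lambda^m\ \le\ d.\qquad\square$$

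*Proof of Lemma 5.4.* Let $q=1-2\epsilon\in(0,1)$. Weighted AM–GM applied to (2) gives $1/\gamma\ge\lambda^{-(1-\epsilon)}\lambda^{\epsilon}=\lambda^{-q}$. With a second use of AM–GM,

$$\gamma\ \le\ \lambda^q\ \le\ q\lambda+(1-q).$$

The outer inequality says that $1-\gamma\ge q(1-\lambda)$, so $b\le\epsilon\gamma/q$. The first inequality gives $\gamma^t-\lambda^t\le x^q-x$ with $x=\lambda^t$. The concave function $x^q-x$ has zero derivative at $x=q^{1/(1-q)}$, so

$$d\ \le\ (1-q)\,q^{\frac q{1-q}}=2\epsilon(1-2\epsilon)^{\frac{1-2\epsilon}{2\epsilon}}.\qquad\square$$

*Proof of Theorem 5.1.* Lemma 5.2 and the bound on $b$ give the first inequality. Next, optimality at discount $\lambda$, Lemma 5.3 and the hypothesis give

$$(1-\lambda)V^*_\lambda\ \ge\ (1-\lambda)V^{\pi^*_\gamma}_\lambda\ \ge\ (1-\gamma)V^*_\gamma-d\ \ge\ (1-\gamma)V^*_{\gamma,\rm noisy}-d .$$

Dividing by $1-\gamma$ and using the bound on $d$ gives the second inequality. $\square$

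### A.3. The Refinements of Section 6

**The identity $b=\tilde b$.** Equation (2) is equivalent to $\gamma-\lambda=\epsilon\gamma(1-\lambda^2)$. Therefore

$$(1-\lambda)(1-\gamma)\,\tilde b=\lambda-\gamma+2\epsilon\gamma(1-\lambda)=\epsilon\gamma(1-\lambda)^2=(1-\lambda)(1-\gamma)\,b .$$

**The inequality $d\le\tilde d$.** In the proof of Lemma 5.3 we have $m=t^*+1$, and the tail sum $\gamma^t-\lambda^t=\sum_{i\ge t}w_i$ is largest at $t=m$. As in Chen et al., the inequality $\lambda^{t^*}>\frac{1-\gamma}{1-\lambda}\gamma^{t^*}$ then gives

$$d=\gamma^{t^*+1}-\lambda^{t^*+1}\ \le\ \gamma^{t^*}\Big(\gamma-\lambda\frac{1-\gamma}{1-\lambda}\Big)=\tilde d .$$

**Lemma 5.4 fails for $\tilde d$.** Let $\gamma=\frac12$. Then $w_0<0$ and $w_1=\frac14-\lambda(1-\lambda)>0$, so $t^*=0$ and $\tilde d=\epsilon(1+\lambda)/2$. As $\epsilon\to0$, we have $\lambda\to\frac12$ and $\tilde d/\epsilon\to\frac34$. However, $2(1-2\epsilon)^{(1-2\epsilon)/(2\epsilon)}\to2/e<\frac34$.

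**Backtracking policies.** Let $\pi$ be any stationary policy. Its backtracking version $\pi'$, as defined by Chen et al., observes when noise occurs. We describe it by a stack $\sigma=(s_0,\dots,s_k)$ whose last entry is the current state. Initially $k=0$.

- If $k=0$, it plays $\pi(s_0)$, and a clean transition replaces $s_0$ by the new state.
- If $k\ge1$, it plays an action that returns to $s_{k-1}$, and a clean transition deletes $s_k$.
- A noisy transition appends the new state.

We claim that

$$-bC_{\min}\ \le\ (1-\gamma)V^{\pi'}_{\gamma,\rm noisy}-(1-\lambda)V^\pi_\lambda\ \le\ bC_{\max}.$$

The stack is a Markov chain with reward $R(\sigma)=R(s_k)$. Define $U$ on stacks by

$$U(s_0)=(1-\lambda)V^\pi_\lambda(s_0),\qquad U(\sigma,s')=(1-\lambda)R(s')+\lambda U(\sigma).$$

The clean transitions of this chain satisfy (3), by the Bellman equation when $k=0$ and by the definition of $U$ when $k\ge1$. Its noisy transitions satisfy (4) with equality. Since $0\le U\le1$, the geometric series in the proof of Lemma 5.2 still applies on the countable set of stacks, and that proof gives the lower bound. Because (4) is now an equality, we may instead insert $R(s')\le R(\sigma)+C_{\max}$. This reverses the later inequalities and gives the upper bound. $\square$
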